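# UNDER THE PATTERN READOUT, A CONSTANT-METRIC ENERGY FORCES A BILINEAR SCORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A modern Hopfield network updates a query by averaging its stored patterns under softmax weights. Recent work shows that this *pattern readout* has an energy in a constant metric essentially only for the dot product. However, that result assumes that the differences of the scores are already affine in the query, and that their slopes are generic. We remove both assumptions. Take almost any memory in dimension at least three, and any continuously differentiable scores whose gradients take at least three values at some query. Merge the patterns whose scores differ by a constant. We prove that, at all but finitely many temperatures, the map has a constant-metric energy exactly when the scores are bilinear with positive slope. The scores may be tailored to the memory, and the metric to both the memory and the temperature. A second version covers scores with kinks. Exceptional temperatures do occur, but a random memory avoids them when the metric is fixed. For every locally Lipschitz score, the probability of an energy without bilinearity is zero for Gaussian or spherical patterns. For $M$ binary patterns in dimension $d$, its worst case is $\Theta(M2^{-d})$. The results extend to the state-dependent metrics of Lagrangian networks, where a Bregman divergence replaces the dot product.

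## 1 INTRODUCTION

A modern Hopfield network holds patterns $\Xi=[\xi_1,\dots,\xi_M]\in\mathbb R^{d\times M}$ and gives each of them a score $s_\mu(x)$ against a query $x$. At inverse temperature $\beta>0$ it returns
$$T_\beta(x)=\Xi\,\operatorname{softmax}(\beta s(x)).$$
For the dot-product score, every step of this map descends an energy (Ramsauer et al., 2021). Later models keep the weighted average and change the score, for example to a Manhattan distance (Millidge et al., 2022) or to a learned sum of order statistics (Wang et al., 2026).

Anonymous (2027) asks which scores keep an energy in a constant metric. Theorem 1 of that paper gives the answer for *splitting* scores, whose gradients have the form $\phi_\mu+\psi(x)$ with constant vectors $\phi_\mu$. If the patterns are distinct and not collinear and the sums $\phi_u+\phi_v$ are distinct, only the dot product survives, up to scale and offsets. However, splitting already makes every difference $s_u-s_v$ affine. It excludes both of the scores just mentioned, which that paper tests at sampled configurations instead. This leaves two questions. *Can a score that does not split have a constant-metric energy? Can a special choice of slopes give one on an ordinary memory?*

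We show that the answer to both is essentially no. Splitting follows from the energy and need not be assumed. The main obstacle is that, at a single temperature, a nonlinear score can be tuned so that the asymmetries of different pairs of patterns cancel. We control this cancellation in two ways. Section 3 fixes the memory and varies the temperature. Section 4 fixes the temperature and draws the memory at random.

**Contributions.**

1. We classify the continuously differentiable scores with a constant-metric energy, for every memory in strong general position and all but finitely many temperatures (Theorem 1). The theorem also covers scores with kinks, and it contains the earlier fixed-model result.
2. For splitting scores and patterns in general position, we replace generic slopes by distinct slopes, at every temperature (Proposition 2).
3. For random memories and a fixed metric, we prove the classification at every temperature, assuming only that the scores are locally Lipschitz. The failure probability is sharp up to a constant for binary patterns (Theorem 2).
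4. We apply these results to published nonlinear scores and to state-dependent metrics (Corollaries 1 and 2).

## 2 SETTING: ARBITRARY SCORES AND WHAT COUNTS AS BILINEAR

**Retrieval maps.** Queries range over an open connected set $\mathcal D\subseteq\mathbb R^d$. The scores $s_1,\dots,s_M:\mathcal D\to\mathbb R$ are locally Lipschitz, and they need not come from one similarity function. Their gradients $\phi_\mu(x):=\nabla s_\mu(x)$ exist almost everywhere. With $p=\operatorname{softmax}(\beta s)$, the Jacobian of $T_\beta$ is $\beta$ times the covariance of $\xi_\mu$ and $\phi_\mu$ under $p$, that is,
$$J_T=\beta\sum_{u<v}p_up_v\,(\xi_u-\xi_v)(\phi_u-\phi_v)^\top. \tag{1}$$
A *metric* is a constant symmetric positive-definite matrix $G$.

**Definition 1: Conservative and admissible maps.** A locally Lipschitz map $T$ is *$G$-conservative* if $GJ_T$ is symmetric almost everywhere. It is *$G$-admissible* if $GJ_T$ is also positive semidefinite almost everywhere.

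For a self-map of a convex domain, admissibility is equivalent to $GT=\nabla h$ with $h$ convex, and then no step raises $\frac12x^\top Gx-h(x)$ (Anonymous, 2027, Lemmas 2–4). This is what we mean by a constant-metric energy.

**Bilinear scores.** The scores are *$G$-bilinear* with slope $\lambda\in\mathbb R$ if
$$s_\mu(x)=\lambda\,\xi_\mu^\top Gx+a_\mu+\sigma(x) \tag{2}$$
for constants $a_\mu$ and one function $\sigma$. By (1), such scores give a $G$-conservative map. If the patterns are not all equal, this map is admissible exactly when $\lambda\ge0$.

Write $\nu\sim\mu$ if $s_\nu-s_\mu$ is constant on $\mathcal D$. Such patterns enter the map only through the *merged pattern*
$$\bar\xi_\mu:=\sum_{\nu\sim\mu}p_\nu\xi_\nu\Big/\sum_{\nu\sim\mu}p_\nu .$$
This vector may depend on $\beta$, but it does not depend on $x$.

**General position.** Points are in *general position* if any four or fewer of them are affinely independent. They are in *strong general position* if the centroids of any four or fewer disjoint non-empty subsets are affinely independent. For $d\ge3$, almost every memory has both properties.

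## 3 WHAT AN ENERGY FORCES ON A FIXED MEMORY

### 3.1 THE CLASSIFICATION

**Theorem 1: At all but finitely many temperatures, only bilinear scores have an energy.** Let $M\ge3$, and fix patterns and scores that meet one of the following conditions.

- **(a)** The patterns are in strong general position, the scores are $C^1$, and their gradients take at least three distinct values at some query.
- **(b)** The patterns are in general position, and the gradients are pairwise distinct at almost every query.
- **(c)** The patterns are not all collinear, and the sums $\phi_u+\phi_v$ with $u<v$ are pairwise distinct at almost every query.

Then there is a set $\mathcal B$ of at most $M^{d(d+1)}$ inverse temperatures with the following property. For every $\beta\notin\mathcal B$ and every metric $G$, the map $T_\beta$ is $G$-conservative if and only if
$$s_\mu(x)=\lambda\,\bar\xi_\mu^\top Gx+a_\mu+\sigma(x)\qquad\text{for all }\mu\text{ and all }x\in\mathcal D, \tag{3}$$
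for some $\lambda$, $a_\mu$ and $\sigma$. It is $G$-admissible if and only if (3) holds with $\lambda>0$.

Under (b) or (c) we have $\bar\xi_\mu=\xi_\mu$, and $\mathcal B$ can be taken empty if the scores split.

Case (c) with splitting scores recovers Theorem 1(iii) and Corollary 2(iii) of Anonymous (2027). Case (a) assumes no structure on the scores. Its last condition holds as soon as $J_T$ has rank at least two at one query.

The $C^1$ scores that (a) leaves out are described directly by (1). If the gradients at a query take only two values, then $J_T$ is a positive multiple of $(y-y')(\phi-\phi')^\top$, where $y,y'$ are the weighted means of the two groups of patterns. Admissibility then asks that $G(y-y')$ be a non-negative multiple of $\phi-\phi'$. If all gradients agree, $J_T=0$.

The proof of Theorem 1 has two main parts, which we state next. Appendix A gives it in full.

### 3.2 FROM ARBITRARY SCORES TO SPLITTING SCORES

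Freezing the score gradients at a query $x$ gives the *tangent model*
$$F_x(z):=\frac{\sum_\mu p_\mu(x)\,e^{\phi_\mu(x)^\top z}\,G\xi_\mu}{\sum_\mu p_\mu(x)\,e^{\phi_\mu(x)^\top z}},\qquad z\in\mathbb R^d .$$
Symmetry of $GJ_T(x)$ says only that the Jacobian of $F_x$ is symmetric at $z=0$.

**Proposition 1: A conservative map has conservative tangent models.** For any patterns and scores there is a set $\mathcal B_0$ of fewer than $\binom M2^{d(d+1)/2}$ inverse temperatures with the following property. If $\beta\notin\mathcal B_0$ and $T_\beta$ is $G$-conservative, then for almost every $x$ the Jacobian of $F_x$ is symmetric on all of $\mathbb R^d$.

*Proof sketch.* Symmetry is a linear system in $G$ whose coefficients are exponential sums in $\beta$. Off the zeros of one minor, each solution extends to a family $G(\beta)$ that solves the system at every temperature. The exponents in $G(\beta)$ do not depend on $x$. Two pairs of patterns can therefore cancel only where their summed scores differ by one of finitely many constants. At almost every such query their summed gradients agree.

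### 3.3 SPLITTING SCORES WITHOUT GENERIC SLOPES

**Proposition 2: Distinct keys and values in general position must be tied.** Let $M\ge3$ and $c_\mu>0$. Let the keys $\phi_\mu\in\mathbb R^d$ be distinct, and let the values $\eta_\mu\in\mathbb R^d$ be in general position. If
$$F(z)=\frac1{Z(z)}\sum_\mu c_\mu e^{\phi_\mu^\top z}\eta_\mu,\qquad Z(z)=\sum_\mu c_\mu e^{\phi_\mu^\top z},$$
has a symmetric Jacobian on $\mathbb R^d$, then $\eta_\mu=\rho\phi_\mu+b$ for one scalar $\rho$ and one vector $b$.

*Proof sketch.* Sending $z$ to infinity isolates a face of the convex hull of the keys. General position makes every two-dimensional face a triangle, which proves the claim at the vertices. Project the remaining untied keys to a plane. A residue computation shows that their convex hull has at least the perimeter of a polygon that strictly contains it.

The keys may satisfy any number of additive relations. For example, they may fill a box in a lattice.

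## 4 RANDOM MEMORIES AT EVERY TEMPERATURE

The set $\mathcal B$ cannot be dropped from Theorem 1 (Appendix C). However, the examples that show this tailor each score to the whole memory. In most models $s_\mu$ depends on $\xi_\mu$ alone, so independent patterns give independent pairs $(\xi_\mu,s_\mu)$.

**Theorem 2: On a random memory, an energy forces bilinear scores.** Let $d,M\ge3$, and fix $\beta>0$ and a metric $G$.

(i) Let the pairs $(\xi_\mu,s_\mu)$ be independent, with any dependence inside a pair. Suppose that $\Pr[\xi_\mu\in\Pi]\le\varepsilon$ for every $\mu$ and every two-dimensional affine plane $\Pi$. Then
$$\Pr\big[T_\beta\text{ is }G\text{-conservative and the scores are not }G\text{-bilinear}\big]\le4M\varepsilon .$$
In particular, this probability is zero if the patterns have densities or are uniform on a sphere.

(ii) Let $G=I$, let the patterns be independent and uniform on $\{\pm1\}^d$, and let $M\le2^{d-1}$. For every similarity function, the scores $s_\mu=\operatorname{sim}(\xi_\mu,\cdot)$ give probability at most $16M2^{-d}$ in (i). For some smooth similarity, with probability at least $M2^{-d}/17$, the map is admissible and the scores do not split.

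*Proof sketch.* A map that is not conservative can be repaired by one more pattern only if that pattern lies in a fixed plane, whatever its score. Hence, with high probability, a conservative map stays conservative when one or two given patterns are deleted. Inclusion–exclusion then isolates single terms of (1).

## 5 PUBLISHED SCORES AND STATE-DEPENDENT METRICS

**Corollary 1: A non-quadratic function of the displacement fails on almost every memory.** Let $d,M\ge3$, $\mathcal D=\mathbb R^d$ and $s_\mu(x)=k(x-\xi_\mu)$, where $k$ is locally Lipschitz and is not a polynomial of degree at most two.

(i) For each $\beta$ and $G$, almost every memory gives a map that is not $G$-conservative.

(ii) Suppose that every level set of $\nabla k$ is null. Then, for almost every memory, at most $M^{d(d+1)}$ values of $\beta$ make the map conservative in some metric.

Part (i) covers the Manhattan score. Both parts cover the unsquared Euclidean distance. They also cover the order-statistic score of Wang et al. (2026) on squared distances, for every non-constant gate $c$. On each region of fixed rank order, the Hessian of that score is $-2$ times a diagonal matrix holding a permutation of $c$. It is non-zero and it varies between regions.

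Lagrangian networks use the Hessian of a convex function as their metric (Krotov & Hopfield, 2021). A change of variables makes that case accessible. It does not preserve splitting, but it does preserve our hypotheses.

**Corollary 2: A Lagrangian metric forces a Bregman score.** Let $\mathcal D$ be convex, and fix $L\in C^2(\mathcal D)$ with $\nabla^2L\succ0$. Say that $T$ has an *$L$-energy* if some $E\in C^1(\mathcal D)$ satisfies $\nabla E(x)=\nabla^2L(x)(x-T(x))$. Under the hypotheses of Theorem 1, for all but at most $M^{d(d+1)}$ values of $\beta$, the map $T_\beta$ has an $L$-energy if and only if
$$s_\mu(x)=\lambda\,\bar\xi_\mu^\top\nabla L(x)+a_\mu+\sigma(x).$$
Under the hypotheses of Theorem 2(i), the same equivalence holds with $\xi_\mu$ in place of $\bar\xi_\mu$, with probability at least $1-4M\varepsilon$.

For patterns in $\mathcal D$, this score is $-\lambda$ times the Bregman divergence of $L$, up to offsets and a shared term.

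## 6 SCOPE AND OPEN QUESTIONS

Appendix C shows that the main restrictions are needed. Exceptional temperatures exist, and their number can grow linearly in $M$. Four coplanar patterns, or gradients with only two values, allow non-splitting scores that are admissible at every temperature. In Theorem 2 the metric cannot be chosen after the memory is drawn.

Our results concern energies in a constant metric or a given Lagrangian metric. A map without such an energy may still converge. Two questions remain open: the largest possible number of exceptional temperatures, and the classification in dimension two beyond what Theorem 1 covers.

## REFERENCES

Anonymous. The readout decides which Hopfield networks have a constant-metric energy. Under review at *ICLR*, 2027.

A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *JMLR*, 6, 2005.

Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17(8), 1995.

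B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 2011.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

L. T. Franz, S. Hoffmann, T. Weiland, B. Schölkopf, and G. Martius. Drifting fields are not conservative. arXiv:2604.06333, 2026.

D. Krotov and J. J. Hopfield. Large associative memory problem in neurobiology and machine learning. In *ICLR*, 2021.

C.-H. Lai et al. A unified view of score-based and drifting models. arXiv:2603.07514, 2026.

B. Millidge, T. Salvatori, Y. Song, T. Lukasiewicz, and R. Bogacz. Universal Hopfield networks: A general framework for single-shot associative memory models. In *ICML*, 2022.

H. Ramsauer et al. Hopfield networks is all you need. In *ICLR*, 2021.

W. M. Ruppert. Reducibility of polynomials $f(x,y)$ modulo $p$. *Journal of Number Theory*, 77, 1999.

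S. Santos, V. Niculae, D. McNamee, and A. F. T. Martins. Hopfield-Fenchel-Young networks: A unified framework for associative memory retrieval. *JMLR*, 26, 2025.

G. C. Shephard. Decomposable convex polyhedra. *Mathematika*, 10, 1963.

M. Smart, A. Bietti, and A. M. Sengupta. In-context denoising with one-layer transformers: connections between attention and associative memory retrieval. In *ICML*, 2025.

S. Wang, Y. Pan, Z. Shen, M. Zhang, H. Wang, and G. Li. Adaptive Hopfield network: Rethinking similarities in associative memory. In *ICLR*, 2026.

## A PROOFS FOR SECTION 3

### A.1 NOTATION AND AN INTEGRATION LEMMA

Write $a\wedge b:=ab^\top-ba^\top$. This matrix vanishes exactly when $a$ and $b$ are linearly dependent. Otherwise its range is their span. By (1), $T_\beta$ is $G$-conservative exactly when
$$K_\beta(x,G):=\sum_{u<v}e^{\beta(s_u(x)+s_v(x))}\,\big(G(\xi_u-\xi_v)\big)\wedge\big(\phi_u(x)-\phi_v(x)\big) \tag{4}$$
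vanishes for almost every $x$. We use (4) for all real $\beta$ and all symmetric $G$.

We need three standard facts.

- Exponentials with distinct frequencies are linearly independent.
- A non-zero real exponential sum $\sum_{j=1}^m b_je^{t_j\beta}$ has fewer than $m$ real zeros. This follows from Rolle's theorem by induction.
- The gradient of a locally Lipschitz function vanishes almost everywhere on each of its level sets (Evans & Gariepy, 1992, Section 3.1).

**Lemma 1: Symmetric pair terms give bilinear scores.** Let $U\subseteq\mathcal D$ be open and connected. Let $\eta_1,\dots,\eta_M$ be vectors of which the first three are affinely independent. Suppose that $(\eta_u-\eta_v)\wedge(\phi_u-\phi_v)=0$ almost everywhere on $U$, for all $u\le3$ and all $v$. Then $s_\mu(x)=\lambda\eta_\mu^\top x+a_\mu+\sigma(x)$ on $U$, with $\lambda$ constant.

*Proof.* Fix a query where the hypothesis holds. For $u<v\le3$ we have $\phi_u-\phi_v=\lambda_{uv}(\eta_u-\eta_v)$. The left sides sum to zero around the triangle. Up to scale, the sides of the triangle $\eta_1\eta_2\eta_3$ satisfy only this one linear relation. The three ratios therefore have a common value $\lambda(x)$, and $\psi:=\phi_u-\lambda\eta_u$ is the same for all $u\le3$.

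For any other $v$, the vector $\phi_v-\lambda\eta_v-\psi$ has zero wedge with each $\eta_u-\eta_v$, $u\le3$. These three vectors span at least a plane, so it is zero. Hence
$$\nabla(s_u-s_v)=\lambda(x)(\eta_u-\eta_v)\quad\text{almost everywhere, for all }u,v .$$
In particular $\lambda$ is measurable and locally bounded. Mixed distributional derivatives commute, so $\nabla\lambda\wedge(\eta_u-\eta_v)=0$ as a distribution. Two independent differences give $\nabla\lambda=0$, and $\lambda$ is constant. Finally, $s_\mu-s_1-\lambda(\eta_\mu-\eta_1)^\top x$ is locally Lipschitz with zero gradient, so it is constant on $U$. □

### A.2 PROOF OF PROPOSITION 1 (THE TANGENT MODELS)

Put $N=\binom M2$ and $n=d(d+1)/2$.

*Step 1: one set of queries for all $\beta$ and $G$.* Let $\Omega$ be the set of points at which every score is differentiable and which are Lebesgue points of every $\phi_\mu$. It has full measure. The matrix (4) is linear in the gradients, with continuous coefficients. Thus, if $K_\beta(\cdot,G)$ vanishes almost everywhere, it vanishes at every point of $\Omega$.

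*Step 2: the exceptional set.* Choose a basis of the symmetric matrices. The equations $K_\beta(x,G)_{ij}=0$, for $x\in\Omega$ and all $i,j$, form a linear system with $n$ columns and infinitely many rows. Each row is a vector-valued exponential sum in $\beta$ with at most $N$ terms.

Let $r\le n$ be the largest size of a minor that is not identically zero in $\beta$. Fix such a minor $\Delta(\beta)$, with $\Delta=1$ if $r=0$. A determinant is multilinear in its rows, so $\Delta$ has at most $N^r$ terms. Let $\mathcal B_0$ be its set of positive zeros. Then $|\mathcal B_0|<N^n$.

*Step 3: extending a solution to all temperatures.* For each column $j$ outside the minor, cofactor expansion gives a vector $H_j(\beta)$ of exponential sums with two properties. First, its entry in column $j$ is $\Delta(\beta)$, and its entries in the other columns outside the minor are zero. Second, its product with any row is, up to sign, the determinant obtained by bordering the minor with that row and column $j$. These determinants vanish identically by the choice of $r$. Hence $H_j(\beta)$ solves the whole system at every $\beta$.

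Now let $\beta_0\notin\mathcal B_0$, and let $T_{\beta_0}$ be $G$-conservative. Since $\Delta(\beta_0)\ne0$, some linear combination of the $H_j(\beta_0)$ agrees with $G$ in all columns outside the minor. The difference is supported on the columns of the minor and is annihilated by its rows, so it is zero. The same combination of the $H_j(\beta)$ is a finite sum
$$G(\beta)=\sum_l e^{t_l\beta}G_l$$
with $G(\beta_0)=G$, and
$$K_\beta(x,G(\beta))=0\qquad\text{for all }\beta\in\mathbb R\text{ and }x\in\Omega. \tag{5}$$
The numbers $t_l$ do not depend on $x$. We do not need $G(\beta)$ to be positive definite.

*Step 4: separating the exponents.* The exponents in (5) are the numbers $s_u(x)+s_v(x)+t_l$. Apply the level-set fact to their finitely many differences. For almost every $x\in\Omega$ and all indices,
$$s_u(x)+s_v(x)+t_l=s_{u'}(x)+s_{v'}(x)+t_{l'}\ \Longrightarrow\ \phi_u(x)+\phi_v(x)=\phi_{u'}(x)+\phi_{v'}(x).$$
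Fix such an $x$, and group the pairs by the value $\gamma$ of $\phi_u(x)+\phi_v(x)$. Different groups contribute disjoint sets of exponents to (5). The contribution of each group therefore vanishes for all $\beta$. At $\beta=\beta_0$ this gives
$$A_\gamma:=\sum_{u<v:\ \phi_u+\phi_v=\gamma}p_up_v\,\big(G(\xi_u-\xi_v)\big)\wedge(\phi_u-\phi_v)=0 .$$
By (1), the antisymmetric part of the Jacobian of $F_x$ at $z$ is a scalar multiple of $\sum_\gamma e^{\gamma^\top z}A_\gamma$, which is zero. □

### A.3 PROOF OF PROPOSITION 2 (DISTINCT KEYS)

Let $P$ be the convex hull of the keys.

*Step 1: faces.* Let $E$ be the face of $P$ on which a linear functional $\ell$ is maximal, allowing $\ell=0$. As $t\to\infty$, $F(z+t\ell)$ converges locally uniformly, together with its derivatives, to the model $F_E$ that keeps only the keys in $E$. Hence $F_E$ has a symmetric Jacobian.

Let $w$ be orthogonal to the direction space of $E$. Then $J_{F_E}w=0$, so by symmetry $w^\top F_E$ is a constant $\kappa$. This reads
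$$\sum_{\phi_\mu\in E}c_\mu e^{\phi_\mu^\top z}(w^\top\eta_\mu-\kappa)=0 .$$
The keys are distinct, so $w^\top\eta_\mu=\kappa$ for every key in $E$. The values attached to $E$ thus lie in a translate of the direction space of $E$.

General position now has three consequences. The dimension of $P$ is at least two. Each edge contains no key besides its two endpoints. Each two-dimensional face contains exactly three keys and is a triangle.

*Step 2: vertices.* By Step 1, each edge $[\phi_u,\phi_v]$ has $\eta_u-\eta_v=\rho_{uv}(\phi_u-\phi_v)$. The three ratios of a triangular face agree, as in Lemma 1. Any two edges at a vertex are joined by a chain of two-dimensional faces, because the graph of the vertex figure is connected. The graph of $P$ is connected too. All ratios therefore equal one number $\rho$, and $\eta_\mu=\rho\phi_\mu+b$ at every vertex, for one vector $b$.

Put $r_\mu=\eta_\mu-\rho\phi_\mu-b$ and $\mathcal I=\{\mu:r_\mu\ne0\}$. Suppose that $\mathcal I$ is not empty. The field
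$$R:=F-\rho\nabla\log Z-b=\frac1Z\sum_{\mu\in\mathcal I}c_\mu e^{\phi_\mu^\top z}r_\mu$$
has a symmetric Jacobian.

*Step 3: projection to a plane.* Choose $W\in\mathbb R^{2\times d}$ that maps each linearly independent pair of key differences to an independent pair. A generic $W$ does this. Since $\dim P\ge2$, it is injective on the keys, and $WP$ is a polygon. Let $Q$ be the convex hull of $\{W\phi_\mu:\mu\in\mathcal I\}$.

Fix an edge of $WP$ with outer normal $\nu$, and put $\ell=W^\top\nu$. The keys that maximise $\ell$ have collinear images, so they are collinear. They therefore lie on an edge of $P$, and by Step 1 they are its endpoints $\phi_u,\phi_v$. No vertex belongs to $\mathcal I$. Since the edge of $WP$ was arbitrary, $Q$ lies in the interior of $WP$.

*Step 4: the leading term along an edge.* Keep this edge, and put $m=\phi_v-\phi_u$. Let $\mathcal I_\ell$ be the set of indices in $\mathcal I$ whose keys maximise $\ell$ among those of $\mathcal I$. The differences of these keys have images parallel to $Wm$, so they are parallel to $m$. We can thus write
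$$\phi_\mu=\phi_u+\gamma+\tau_\mu m\qquad(\mu\in\mathcal I_\ell),$$
with one vector $\gamma$ and distinct real numbers $\tau_\mu$. Since $\ell^\top\gamma<0=\ell^\top m$, the vectors $\gamma$ and $m$ are independent. As $t\to\infty$,
$$e^{-t\ell^\top\gamma}R(z+t\ell)\ \longrightarrow\ e^{\gamma^\top z}f(m^\top z),\qquad f(y):=\frac{\sum_{\mu\in\mathcal I_\ell}c_\mu e^{\tau_\mu y}r_\mu}{c_u+c_ve^{y}},$$
again locally uniformly with derivatives. The limit has a symmetric Jacobian, which means
$$f\wedge\gamma+f'\wedge m=0. \tag{6}$$

*Step 5: residues.* The function $f$ is meromorphic on $\mathbb C$, and (6) extends by analytic continuation. Its poles are at most simple and lie at $y_j=\log(c_u/c_v)+(2j+1)\pi i$, $j\in\mathbb Z$. Let $a$ be the residue at $y_j$. The term of order $-2$ in (6) gives $a\wedge m=0$. The term of order $-1$ gives $a\wedge\gamma=0$, because a derivative has no residue. Hence $a=0$, and the numerator of $f$ vanishes at every $y_j$:
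$$\sum_{\mu\in\mathcal I_\ell}\big(c_\mu e^{\tau_\mu y_0}r_\mu\big)\big(e^{2\pi i\tau_\mu}\big)^j=0\qquad\text{for all }j\in\mathbb Z .$$
If the numbers $e^{2\pi i\tau_\mu}$ were distinct, a Vandermonde matrix would force $r_\mu=0$ on $\mathcal I_\ell$. Two of the $\tau_\mu$ therefore differ by a non-zero integer. It follows that the face of $Q$ with outer normal $\nu$ has length at least $\|Wm\|$, the length of the chosen edge of $WP$.

*Step 6: perimeters.* Step 5 applies to every edge of $WP$. So $Q$ is a polygon with an edge at least as long for each outer normal of $WP$, and its perimeter is at least that of $WP$. However, a convex polygon in the interior of another has a strictly smaller perimeter. Hence $\mathcal I$ is empty. □

### A.4 PROOF OF THEOREM 1

*Sufficiency and the sign.* Replacing each $\xi_\mu$ by $\bar\xi_\mu$ does not change $T_\beta$. If (3) holds, then (1) gives
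$$GJ_T=\beta\lambda\sum_{u<v}p_up_v\,G(\bar\xi_u-\bar\xi_v)(\bar\xi_u-\bar\xi_v)^\top G,$$
which is symmetric. Under each of (a)–(c) the gradients are not all equal. Hence $\lambda\ne0$, and the sum is a non-zero positive semidefinite matrix. The map is admissible exactly when $\lambda>0$.

*Necessity under (b) or (c).* Since $M\ge3$, distinct pair sums imply distinct gradients. In both cases, therefore, $\bar\xi_\mu=\xi_\mu$. Take $\mathcal B=\mathcal B_0$, and let $T_\beta$ be $G$-conservative with $\beta\notin\mathcal B$. By Proposition 1, almost every tangent model has a symmetric Jacobian. It follows that
$$\big(G(\xi_u-\xi_v)\big)\wedge\big(\phi_u(x)-\phi_v(x)\big)=0$$
for all pairs and almost every $x$. Under (b) this is Proposition 2 with $\eta_\mu=G\xi_\mu$. Under (c) it holds because the terms of (1) for $F_x$ have distinct frequencies. After relabelling, Lemma 1 gives (3).

If the scores split, then $F_x(z)=GT_\beta(x+z/\beta)$ for small $z$. Since $F_x$ is analytic, the conclusion of Proposition 1 holds at every $\beta$, and no temperature need be excluded.

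*Necessity under (a), Step 1: groups.* Let $k\ge3$ be the largest number of distinct gradients at any query, and let $U$ be the set of queries that attain it. At each query, partition the indices by equality of gradients. By continuity, the partition at nearby queries refines this one. On $U$ no proper refinement is possible. Hence $U$ is open and the partition is locally constant on it.

Fix a component $U_0$ of $U$, with groups $C_1,\dots,C_k$, and a point $x_0\in U_0$. Within a group the scores differ by constants on $U_0$. The weighted mean of a group $C$ is therefore the same at every query in $U_0$, namely
$$y_C(\beta)=\sum_{\mu\in C}e^{\beta s_\mu(x_0)}\xi_\mu\Big/\sum_{\mu\in C}e^{\beta s_\mu(x_0)} .$$

*Step 2: the means are in general position.* Choose any $j=\min(k,4)$ groups. By strong general position, their vectors $\sum_{\mu\in C}e^{\beta s_\mu(x_0)}(1,\xi_\mu)$ are linearly independent at $\beta=0$. Fix a $j\times j$ minor that is non-zero there. It is an exponential sum, and its number of terms is at most the product of the $j$ group sizes. Over all choices of groups, these minors have at most $M^4$ zeros in total.

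Add their positive zeros to $\mathcal B_0$ to obtain $\mathcal B$. For $\beta\notin\mathcal B$ the means $y_C(\beta)$ are in general position. Each of (a)–(c) forces $d\ge2$, so in all three cases
$$|\mathcal B|\le\tbinom M2^{d(d+1)/2}+M^4\le M^{d(d+1)} .$$

*Step 3: the scores on $U_0$.* Let $T_\beta$ be $G$-conservative with $\beta\notin\mathcal B$. For $x\in U_0$, collecting equal frequencies writes $F_x$ as a model with $k$ distinct keys and values $Gy_C$. Propositions 1 and 2 show that, almost everywhere on $U_0$, the differences of these keys are parallel to the differences of the values. Apply Lemma 1 to one score from each group. This gives
$$s_\mu(x)=\lambda\,y_C^\top Gx+a_\mu+\sigma(x)\qquad(\mu\in C,\ x\in U_0).$$

*Step 4: from $U_0$ to $\mathcal D$.* Every difference $\phi_u-\phi_v$ is now constant on $U_0$, and by continuity on its closure in $\mathcal D$. That closure therefore lies in $U$, so it equals $U_0$. Thus $U_0$ is open and closed, and $U_0=\mathcal D$. The groups are then the classes of $\sim$, and $y_C=\bar\xi_\mu$ for $\mu\in C$. This is (3). □

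## B PROOFS FOR SECTIONS 4 AND 5

### B.1 PROOF OF THEOREM 2

Put $\eta_\mu=G\xi_\mu$. Call a non-empty set $S$ of indices *conservative* if the map built from its patterns and scores alone is $G$-conservative.

**Lemma 2: The patterns that repair a map lie in one plane.** Fix the patterns and scores of a set $S$ that is not conservative. Let $X$ be the set of patterns $\xi$ that can be added, with some locally Lipschitz score, so that the enlarged set is conservative. Then $X$ lies in an affine plane.

*Proof.* Let $Z=\sum_{\mu\in S}e^{\beta s_\mu}$ and $F=Z^{-1}\sum_{\mu\in S}e^{\beta s_\mu}\eta_\mu$. The matrix $A=J_F-J_F^\top$ is non-zero on a set of positive measure. Adding a pattern $\xi$ with score $s$ gives a field $F^+$ with
$$F^+-G\xi=q\,(F-G\xi),\qquad q:=Z/(Z+e^{\beta s})>0 .$$
If the Jacobian of $F^+$ is symmetric almost everywhere, then almost everywhere
$$qA=(G\xi-F)\wedge\nabla q .$$
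Where this holds and $A(x)\ne0$, the matrix $A(x)$ has rank two and $G\xi\in F(x)+\operatorname{range}A(x)$.

Take any four members of $X$, each with its own score. Their four exceptional null sets do not cover $\{A\ne0\}$, so one query serves all four. Any four members of $X$ are therefore coplanar, and the affine hull of $X$ has dimension at most two. □

*Part (i).* We regard each score as a random element of $C(\mathcal D)$. Being conservative is the vanishing of a distributional curl, which is a closed condition. Being bilinear with $|\lambda|\le j$ is closed for each $j$. All events below are therefore measurable.

By Lemma 2 and independence, for every non-empty $S$ and every $\mu\notin S$,
$$\Pr[S\cup\{\mu\}\text{ is conservative and }S\text{ is not}]\le\varepsilon .$$
Let $[M]=\{1,\dots,M\}$. Exclude this event for the $M$ deletions from $[M]$ to $[M]\setminus\{u\}$. Exclude it also for the $3M-6$ deletions from $[M]\setminus\{u\}$ to $[M]\setminus\{u,v\}$ with $u\le3$ and $u<v$. Finally, exclude affine dependence of $\xi_1,\xi_2,\xi_3$. That requires $\xi_2=\xi_1$, or $\xi_3$ on the line through two distinct points $\xi_1,\xi_2$, so it has probability at most $2\varepsilon$. In total we exclude probability at most $4M\varepsilon$.

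Outside these events, suppose that $[M]$ is conservative. Then so is each of the smaller sets above. Write $K_S$ for the sum (4) over pairs inside $S$. For $u\le3$ and $u<v$, almost everywhere,
$$e^{\beta(s_u+s_v)}(\eta_u-\eta_v)\wedge(\phi_u-\phi_v)=K_{[M]}-K_{[M]\setminus\{u\}}-K_{[M]\setminus\{v\}}+K_{[M]\setminus\{u,v\}}=0 .$$
By Lemma 1 the scores are $G$-bilinear.

*Part (ii), upper bound.* On an affine plane, some two coordinates determine the point. A plane therefore contains at most four vertices of the cube, and (i) applies with $\varepsilon=4\cdot2^{-d}$.

*Part (ii), lower bound.* Let $V$ consist of $\lfloor2^{d-1}/M\rfloor$ pairs of opposite vertices. Its probability $q$ lies in $[1/(2M),1/M]$. Define
$$\operatorname{sim}(\xi,x)=\begin{cases}\beta^{-1}\log\big(1+e^{\beta\xi^\top x}\big),&\xi\in V,\\ \xi^\top x,&\xi\notin V.\end{cases}$$
Consider the event that exactly two patterns lie in $V$ and that they are opposite. Its probability is
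$$\binom M2\,q\,2^{-d}(1-q)^{M-2}\ \ge\ \frac{M-1}{4e}\,2^{-d}\ \ge\ \frac{M2^{-d}}{17}.$$
On this event the two constant terms cancel in the numerator of $T_\beta$. Hence
$$T_\beta(x)=\nabla\Big[\beta^{-1}\log\Big(2+\sum_\mu e^{\beta\xi_\mu^\top x}\Big)\Big],$$
and the potential is convex. A score from $V$ and a score from outside $V$ have a difference that is not affine, so the scores do not split. □

### B.2 PROOF OF COROLLARY 1

The set $\Gamma=\{\delta:k(\cdot+\delta)-k\text{ is affine}\}$ is a closed subgroup of $\mathbb R^d$. If it had positive measure, Steinhaus's theorem would give $\Gamma=\mathbb R^d$. The distributional second derivatives of $k$ would then be translation invariant and hence constant, which the hypothesis excludes. So $\Gamma$ is null.

Bilinearity in any metric requires $\xi_1-\xi_2\in\Gamma$, and therefore fails for almost every memory. Part (i) follows from Theorem 2(i) with Gaussian patterns. Under the hypothesis of (ii), Fubini's theorem shows that almost every memory has pairwise distinct gradients at almost every query. Theorem 1(b) then applies. □

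### B.3 PROOF OF COROLLARY 2

The map $\theta=\nabla L(x)$ is a $C^1$ diffeomorphism from $\mathcal D$ onto an open connected set. Write $x(\theta)$ for its inverse, and relate two $C^1$ functions $E$ and $h$ by
$$E(x)=x^\top\nabla L(x)-L(x)-h(\nabla L(x)).$$
Then $\nabla E(x)=\nabla^2L(x)\,(x-\nabla h(\theta))$. Thus $T$ has an $L$-energy exactly when $\theta\mapsto T(x(\theta))$ is a gradient.

This map is the pattern readout for the scores $s_\mu(x(\theta))$. The change of variables preserves local Lipschitz continuity, $C^1$ regularity, the relation $\sim$ and independence. It multiplies all gradients at a query by one invertible matrix, so it preserves (a)–(c). Theorems 1 and 2 with $G=I$ give necessity.

Conversely, the stated scores have the potential $h(\theta)=(\beta\lambda)^{-1}\log\sum_\mu e^{\beta(\lambda\bar\xi_\mu^\top\theta+a_\mu)}$, with $\xi_\mu$ in place of $\bar\xi_\mu$ in the random case. For $\lambda=0$ the map is constant and $h$ is linear. □

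## C THE RESTRICTIONS CANNOT BE DROPPED

**An exceptional temperature on every memory.** Take distinct patterns, $\mathcal D=\mathbb R^d$ and any $\beta_0>0$. Put
$$p(x)=\tfrac12\operatorname{softmax}(\Xi^\top x)+\tfrac12\operatorname{softmax}(2\Xi^\top x),\qquad s_\mu=\beta_0^{-1}\log p_\mu .$$
Then $T_{\beta_0}$ is the average of two dot-product maps and is $I$-admissible. At the origin,
$$\nabla(s_u-s_v)=\tfrac3{2\beta_0}(\xi_u-\xi_v),$$
so the gradients there are distinct. Choose $w$ with distinct products $w^\top\xi_\mu$. As $t\to\infty$,
$$(s_u-s_v)(tw)=\tfrac t{\beta_0}\,w^\top(\xi_u-\xi_v)+O(1).$$
The two slopes differ, so the scores do not split.

**Many exceptional temperatures.** Let $d\ge3$, take a generic memory, and prescribe $k=\lfloor M/(d+1)\rfloor\ge1$ distinct values $\beta_1,\dots,\beta_k$. Form $k$ disjoint blocks of $d+1$ affinely independent patterns, and let $s^0\in\mathbb R^M$ equal $i$ on block $i$. Consider
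$$\Theta(s)=\big(\Xi\operatorname{softmax}(\beta_js)\big)_{j\le k},\qquad (y_j)_j:=\Theta(s^0).$$
Suppose that a covector $(w_j)_j$ annihilates the range of the derivative of $\Theta$ at $s^0$. Define the affine functions $A_j(\xi)=\beta_jw_j^\top(\xi-y_j)/\sum_\mu e^{\beta_js^0_\mu}$. Then $\sum_je^{\beta_ji}A_j$ vanishes on block $i$, and hence identically. The Vandermonde matrix $(e^{\beta_ji})$ is invertible, so every $w_j$ is zero. Thus $\Theta$ has a smooth local right inverse.

Let $g$ be smooth and not analytic at $0$, with $\nabla g(0)=0$ and $\nabla^2g\succ0$. On a small ball $\mathcal D$ around $0$, the right inverse gives smooth scores with $T_{\beta_j}=y_j+\nabla g$ for every $j$. These maps are admissible and have full rank, so (a) holds. They are not analytic, so the scores do not split. All $k$ temperatures are exceptional.

**Coplanar patterns.** Give the patterns $0,e_1,e_2,e_1+e_2$ the scores $0$, $f(x_1)$, $g(x_2)$ and $f(x_1)+g(x_2)$, with $f',g'>0$. The four gradients are distinct. The first two coordinates of $T_\beta$ are logistic functions of $\beta f(x_1)$ and $\beta g(x_2)$, and the others vanish. The map is therefore $I$-admissible at every temperature. This is a nonlinear form of the parallelogram family of Anonymous (2027, Appendix B.5).

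**Two gradient values.** Let $\operatorname{sim}(\xi,x)=f(x_1)$ if $e_1^\top\xi>0$, and let it be zero otherwise, with $f'>0$ and $f$ not affine. Suppose that both groups of patterns are non-empty, with centroids $y_+$ and $y_-$. Since $e_1^\top(y_+-y_-)>0$, some metric satisfies $G(y_+-y_-)=e_1$. Then $GT_\beta=Gy_-+q(x_1)e_1$ with $q$ increasing, so the map is $G$-admissible at every temperature. Hence Theorem 1(a) needs three gradient values, and Theorem 2 needs a metric fixed in advance.

## D RELATED WORK

**Energies of retrieval maps.** The closest result is Theorem 1 of Anonymous (2027). We take from that paper the notion of admissibility, the expansion (1) and the triangle argument that opens Lemma 1. Smart et al. (2025) state the Jacobian condition for a softmax attention layer. Santos et al. (2025) vary the separation and keep the dot product. The sufficiency of bilinear scores is classical, as Tweedie's formula (Efron, 2011). The link between weighted means and Bregman divergences is also well known (Banerjee et al., 2005).

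**Kernel averages.** Cheng (1995) identifies the special role of the Gaussian among radial mean-shift kernels. Franz et al. (2026) show that normalised kernel fields are in general not conservative, with the Gaussian as the radial exception. Lai et al. (2026) decompose the field of a radial kernel into a preconditioned gradient and a residual. Our theorems assume no radial or translation structure, and they draw their conclusion from a single memory.

**Tools.** Step 2 in the proof of Proposition 2 is the classical argument that a polytope with triangular two-dimensional faces is Minkowski indecomposable (Shephard, 1963). The use of the key polytope and of residues is suggested by Newton polytopes and by Ruppert's (1999) link between closed differential forms and the factorisation of their denominator. Lemma 2 rests on Frobenius's necessary condition for an integrating factor.
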